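# Attribute-Efficient PAC Learning of Low-Degree Polynomial Threshold Functions with Nasty Noise: Near-Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples an efficient algorithm needs to learn $K$-sparse degree-$d$ polynomial threshold functions (PTFs) on $\mathbb R^n$ under the Gaussian distribution with nasty noise. For fixed $d$, Zeng and Shen (2023) reach error $\epsilon$ from about $K^{4d}\epsilon^{-2d-2}\log^{5d}n$ samples at noise rate $O(\epsilon^{d+1})$. We give an algorithm that runs in time $(nd/\epsilon)^{O(d)}$, uses
$$\frac{K^{2d}\log n}{\epsilon}\cdot\mathrm{polylog}(K/\epsilon)$$
samples, and tolerates noise rate $\epsilon/\mathrm{polylog}(1/\epsilon)$. We also prove statistical query and low-degree lower bounds that match this sample size up to logarithmic factors, for every fixed degree. The main ingredients are: 1) a structural result that restores anti-concentration of polynomials under any reweighting of the Gaussian; 2) a robust weak learner that adds only $K\cdot\mathrm{polylog}(1/\epsilon)$ attributes at a time; and 3) a sparse PTF whose moments below order $2d$ can be erased by the adversary.

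## 1 Introduction

A degree-$d$ polynomial threshold function is the sign of a real polynomial of degree at most $d$. It is *$K$-sparse* if the polynomial involves at most $K$ of the $n$ attributes, and $\mathcal H_{d,K}$ denotes the class of such functions. An *attribute-efficient* learner for this class uses a number of samples polylogarithmic in $n$. We work in the corruption model of [BEK02].

**Definition 1 (PAC learning with nasty noise).** Let $f^*=\mathrm{sign}(p^*)\in\mathcal H_{d,K}$. The learner names a sample size $N$, once. A clean set $S$ of $N$ independent instances labeled by $f^*$ is drawn. An adversary who knows $S$, $f^*$ and the algorithm overwrites at most $\eta N$ samples, producing $S'$. Given $S'$ and its own fresh randomness, the learner must output $\hat f$ with $\Pr(\hat f(x)\ne f^*(x))\le\epsilon$, with probability at least $1-\delta$.

If time is no concern, the VC bound shows that $\tilde O((K^d+K\log n)/\epsilon)$ samples suffice. For efficient algorithms and $d\ge2$, the best attribute-efficient guarantee with dimension-independent noise tolerance that we know is the following.

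**Fact 2 ([ZS23]).** Under the standard Gaussian, $\mathcal H_{d,K}$ can be learned in time $(nd/\epsilon)^{O(d)}$ when $\eta\le O(\epsilon^{d+1}/d^{2d})$. For fixed $d$, the sample size is $O\big(K^{4d}\epsilon^{-2d-2}\log^{5d}\frac{n}{\epsilon\delta}\big)$.

By analogy with the $K^2$ barrier for robust sparse mean estimation [DKS17], Zeng and Shen suggest that $K^{2d}$ is the best possible dependence on $K$. Their paper neither attains this bound nor proves it necessary. Their exponent of $1/\epsilon$ also grows with $d$, because the hypothesis is rebuilt from a single Chow vector. This paper determines the exponents of both $K$ and $1/\epsilon$.

### 1.1 Main results

**Assumption 1.** Clean instances are drawn from $\mathcal N(0,I_n)$.

**Theorem 3 (Theorem 17, informal).** There is an algorithm that PAC learns $\mathcal H_{d,K}$ in time $(nd/\epsilon)^{O(d)}$ from $\frac{K^{2d}\log n}{\epsilon}\,(d\log\frac K\epsilon)^{O(d^2)}$ samples, whenever $\eta\le\epsilon/(d\log\frac1\epsilon)^{O(d)}$.

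**Theorem 4 (Theorem 18, informal).** Fix $d$ and $\eta=\epsilon/\mathrm{polylog}(1/\epsilon)$. Let $K$ be large in terms of $\epsilon$, and let $n\ge K^4$. Statistical query (SQ) learners that make $n^{O(1)}$ queries need the accuracy of $K^{2d}/(\epsilon\,\mathrm{polylog}\frac1\epsilon)$ samples. Tests of degree $O(\log n)$ need $K^{2d}\log n/(\epsilon\,\mathrm{polylog}\frac1\epsilon)$ samples even to detect that the labels depend on the instances.

**Remark 5 (Sample complexity).** Relative to Fact 2, the exponent of $K$ drops from $4d$ to $2d$, that of $1/\epsilon$ from $2d+2$ to $1$, and that of $\log n$ from $5d$ to $1$. Theorem 4 shows that these exponents are optimal within the models it covers.

**Remark 6 (Noise tolerance).** The tolerance does not depend on $K$ or $n$. For fixed $d$, it is within a polylogarithmic factor of the information-theoretic limit $O(\epsilon)$.

**Remark 7 (Comparison to prior works).** The learner of [DKKLZ24] tolerates noise rate $\Omega_{c,d}(\epsilon^{1+c})$ for any constant $c>0$, but uses $n^{O(d)}\mathrm{poly}_{c,d}(1/\epsilon)$ samples. For homogeneous sparse halfspaces with malicious noise, [SZ21] obtained sample size $\tilde O(K^2\log^5n/\epsilon)$. Theorem 3 gives a bound of that form for all degrees.

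**Remark 8 (Limitations).** Unlike in [ZS23], our hypothesis is not a degree-$d$ PTF. Our logarithmic factors have exponent $O(d^2)$, so the comparisons above are for fixed $d$. The lower bounds apply to restricted classes of algorithms.

### 1.2 Overview of main techniques

We run logistic boosting on the corrupted sample. Boosting was combined with outlier removal in [KLS09]. The weak learner must work under a weight function whose Gaussian mass $\mu$ may be of order $\epsilon$, and it can afford only about $K^{2d}\log n/\mu$ samples.

**1) Structural result: pruning restores anti-concentration.** Under the weights, the second moment of $p^*$ may come from a set that is small enough for the adversary to corrupt. Classical outlier removal [DV04] repairs this but loses a factor of the dimension. We remove outliers inside a random subspace of dimension $\mathrm{polylog}(1/\epsilon)$, on which the degree-$d$ polynomials form a space of polylogarithmic dimension. This step uses no labeled data.

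**2) Algorithmic result: a weak learner on few attributes.** Zeng and Shen observed that attribute sparsity becomes coefficient sparsity in the Hermite basis. Under the weights, however, that basis can have condition number $\epsilon^{-\Theta(d)}$, and whitening it destroys sparsity in general. We make the weights depend only on a set $J$ of $K\cdot\mathrm{polylog}(1/\epsilon)$ attributes and whiten in those alone. The target then has about $K^d$ nonzero coefficients in a well-conditioned basis.

**2a) One convex program gives two filters.** We control sparse second moments by a trace and $\ell_1$ relaxation, as in [BDLS17, SZ21]. The resulting filter involves too many attributes to be placed in the hypothesis. We show that on clean samples its conditional expectation given $x_J$ can replace it.

**2b) Short records allow a single batch.** The data-dependent choices of a whole run fit in $\tilde O(K^{2d}\log n)$ bits. A multiplicative Chernoff bound then handles all phases at once, at a cost linear in $1/\epsilon$.

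**3) Hardness result: erasing $2d-1$ moments.** We threshold a random $d$-linear form $p$. Following the moment-matching idea of [DKS17], the adversary cancels the correlation between the label and $p(x)$. For this $p$, doing so nearly cancels every moment of order below $2d$.

### 1.3 Related works

Efficient learning of Gaussian PTFs with nasty noise began with [DKS18], whose error $\tilde O_d(\eta^{1/(d+1)})$ was improved to $O_{c,d}(\eta^{1-c})$ in [DKKLZ24]. Polynomial approximation gives sharper error at a degree that grows with $1/\epsilon$ [KSTV26]. For label noise, [DKM26] boost weak partial learners to learn multi-index models, including low-dimensional PTFs. Nearly linear error for halfspaces on the hypercube is obtained in [DIM26] by repeatedly shrinking the scale of the target, and Lemma 9 below uses a similar measure of progress. The sample bounds in all of these works are at least polynomial in $n$.

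Our lower bounds use the pairwise correlation method of [FGRVX17] and the samplewise degree of [BBHLS21].

### 1.4 Roadmap

Section 2 fixes notation, Section 3 presents the algorithms, and Section 4 gives their guarantees. Section 5 concludes. Deferred proofs are in the appendix.

## 2 Preliminaries

**Vectors and matrices.** The operator $\mathrm H_k$ keeps the $k$ entries of largest magnitude and zeroes the rest. For a matrix, $\|X\|_1$ is the entrywise $\ell_1$-norm. The map $\mathrm{clip}_a$ projects onto $[-a,a]$, and $\mathrm{sign}(0)=1$.

**Probability.** Without a subscript, $\mathbb E$ and $\Pr$ refer to the Gaussian, and $\|p\|=(\mathbb Ep^2)^{1/2}$. A subscript $S$ or $S'$ denotes an empirical average.

**Polynomials.** The $\mathrm{He}_\alpha$ are the orthonormal Hermite polynomials. The attributes of $p^*$ form the set $J^*$. We may assume $p^*\ne0$, $n\ge2$ and $\epsilon\le1/12$.

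**Simulation.** We count real arithmetic operations. To estimate a quantity *by simulation* is to apply median-of-means to Gaussian points that the learner generates itself. We only need additive accuracy $(nd/\epsilon)^{-O(d)}$. Confidence levels are set so that all simulations in a run succeed with probability $1-\delta/2$, and the lemmas below assume this event.

**Reserved symbols.** Let $L=\lceil C_0d\log(2d/\epsilon)\rceil$ and $\xi=e^{-L}$, where $C_0$ is a large absolute constant. Set
$$D=(L^7+1)^d,\quad \beta=\frac1{80LD},\quad \tau=\frac1{12D},\quad \kappa=\frac{\tau\beta}4,\quad \Lambda=\frac{192}\beta,\quad H=9(2L)^d+3,$$
$$\Gamma=3\Lambda(1+H),\quad g=\frac{\kappa^2}{1024\,\Gamma},\quad T=\Big\lceil\frac{48L}{g^2}\log\frac8\epsilon\Big\rceil,\quad \Delta=\frac{\epsilon\kappa^2}{10^5\,\Gamma}.$$
The parameters from $D$ to $T$, and also $\Delta/\epsilon$, lie between $L^{-O(d)}$ and $L^{O(d)}$. For any absolute constant $C$, a large enough $C_0$ gives $\xi\le(\epsilon/(2dL))^{Cd}$. We use this freely to absorb terms in $\xi$.

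The parameters that depend on $K$ and $n$ are
$$k_0=\big(1+\min\{n,\ K(1+128d\Gamma T/\kappa^2)\}\big)^d,\qquad k=\lceil128\Gamma k_0/\kappa^2\rceil,$$
$$M=(L+\log k)^{10d},\qquad N=\big\lceil C_0\,dTk^2M^8\log(n/\delta)/\Delta\big\rceil .$$

## 3 Main Algorithms

Algorithm 1 maintains a set $J\subseteq[n]$ and a function $F:\mathbb R^n\to[-L,L]$ that depends only on $x_J$. It uses the weights
$$\rho(x,y)=\frac1{1+e^{yF(x)}},\qquad w(x)=\min_{y=\pm1}\rho(x,y).$$
The *edge* of a function $h:\mathbb R^n\to[-1,1]$ is $\mathbb E_{S'}[\rho\,y\,h]$.

> **Algorithm 1: Main Algorithm**
>
> Request $N$ samples. Set $F\leftarrow0$ and $J\leftarrow\emptyset$. Repeat the following phase up to $T$ times.
> 1. Let $\mu'=\mathbb E_{S'}[\rho]$. If $\mu'\le\epsilon/8$, return $\mathrm{sign}(F)$.
> 2. By simulation, find $\mu$ with $\mu/2\le\mathbb Ew\le\mu$. This is possible because $w\ge\xi/2$.
> 3. If $\mu'>8\mu$, set $h=-\mathrm{sign}(F)$ and $A=\emptyset$.
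> 4. Otherwise, compute $\theta_0,\dots,\theta_{L-1}$ by Lemma 9 and run Algorithm 2 on each. Keep the output $(h,A)$ with the largest edge.
> 5. Set $F\leftarrow\mathrm{clip}_L(F+gh/3)$ and $J\leftarrow J\cup A$.

The rest of this section describes Step 4, where $\mu'\le8\mu$ and $\epsilon/64\le\mu\le1$.

### 3.1 Pruning

The first component produces a short list of reweightings. Every polynomial is anti-concentrated under at least one of them.

**Lemma 9.** By simulation, one can compute functions $\theta_0,\dots,\theta_{L-1}$ with the following properties. Each $-\log\theta_j$ is a sum of squares of polynomials of degree at most $d$ in $x_J$, and $\mathbb E[w\theta_j]\ge\mu/4$. For every nonzero polynomial $p$ of degree at most $d$ on $\mathbb R^n$, some $j$ satisfies
$$\mathbb E\big[w\theta_j\mathbf 1\{|p|>\sigma_j/(8D)\}\big]\ge\beta\mu,\qquad\text{where }\sigma_j^2=\mathbb E[w\theta_jp^2]/\mu .$$

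### 3.2 Whitening

Fix $\theta=\theta_j$. Lemma 11 below keeps $J$ small enough that $(|J\cup J^*|+1)^d\le k_0$ in every phase.

**Lemma 10.** By simulation, one can compute for each $0\le r\le d$ a basis $q_r=(q_{r,l})_l$ of the polynomials of degree at most $r$ in $x_J$, such that
$$\tfrac12I\preceq\mathbb E[w\theta\,q_rq_r^\top]/\mu\preceq2I\qquad\text{and}\qquad\mathbb E[w\theta\,\mathbf 1\{x\text{ is not flat}\}]\le\beta\mu/8 .$$
Here $x$ is *flat* if $|q_{r,l}(x)|\le M$ for all $r,l$.

For multi-indices $\alpha$ supported outside $J$ with $|\alpha|\le d$, define
$$\Phi_{\alpha,l}=\mathrm{He}_\alpha\cdot q_{d-|\alpha|,l},\qquad \tilde\Phi_{\alpha,l}=\Phi_{\alpha,l}\,\mathbf 1\{|\mathrm{He}_\alpha|\le M\}.$$
The vector $\Phi$ is a basis of the polynomials of degree at most $d$ on $\mathbb R^n$, and $\|\tilde\Phi(x)\|_\infty\le M^2$ at flat points. Since $w\theta$ depends only on $x_J$,
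$$\tfrac12I\preceq\mathbb E[w\theta\,\Phi\Phi^\top]/\mu\preceq2I.\tag{3.1}$$
The expansion of $p^*$ in $\Phi$ uses only $\alpha$ supported in $J^*\setminus J$. It therefore has at most $k_0$ nonzero coefficients.

### 3.3 Filtering

For a matrix $X$ with blocks $X_{\alpha\alpha'}$, let
$$Q_X=\tilde\Phi^\top X\tilde\Phi,\qquad \bar Q_X=\mathbb E[\Phi^\top X\Phi\mid x_J]=\sum_{r=0}^dq_r^\top\bar X_rq_r,\qquad \bar X_r=\sum_{|\alpha|=d-r}X_{\alpha\alpha}.$$

> **Algorithm 2: FilterAndSelect$(\theta)$**
> 1. Compute $\Phi$ by Lemma 10. For $(x_i,y_i)\in S'$, let $a_i=\rho(x_i,y_i)\,\theta(x_i)\,\mathbf 1\{x_i\text{ flat}\}/(N\mu)$.
> 2. Over $X\succeq0$, maximize to additive accuracy $\zeta=(kM^4)^{-2}$ the concave function
> $$\textstyle\sum_ia_i\log(1+Q_X(x_i))-\Lambda\,(\operatorname{tr}X+\|X\|_1/k).$$
> 3. Round the entries of each $\bar X_r$ to multiples of $1/((d+1)k_0^2M^2)$, turning $\bar Q_X$ into $\hat Q$. Let $\Omega=\{x\text{ flat}:\hat Q(x)\le2\}$.
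> 4. Let $\omega_i=a_i\mathbf 1\{x_i\in\Omega,\ Q_X(x_i)\le H\}$, $\ \chi=\sum_i\omega_iy_i\tilde\Phi(x_i)$, and $v=\mathrm H_k(\chi)$.
> 5. Let $A$ be the set of attributes $m\notin J$ with $\sum_{(\alpha,l):\,\alpha_m>0}v_{\alpha,l}^2\ge\kappa^2/(16K)$.
> 6. Let $v'$ keep the entries of $v$ whose $\alpha$ is supported in $A$. Obtain $u$ by rounding the entries of $v'/\|v'\|_2$ toward zero to multiples of $1/(2\sqrt k)$. If $v'=0$, let $u=0$.
> 7. Return $A$ and $h=\theta\,\mathbf 1_\Omega\,\mathrm{clip}_1\big(\frac{\kappa}{8\Gamma}\langle u,\tilde\Phi\rangle\big)$.

At flat points $|\hat Q-\bar Q_X|\le1$, so
$$\{x\text{ flat}:\bar Q_X\le1\}\subseteq\Omega\subseteq\{\bar Q_X\le3\}.\tag{3.2}$$
The set $\Omega$ depends only on $x_J$, and hence $h$ depends only on $x_{J\cup A}$. The next lemma holds for arbitrary data.

**Lemma 11.** Algorithm 2 satisfies:

1. $\operatorname{tr}X+\|X\|_1/k\le12/\Lambda$.
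2. $\sum_i\omega_i\langle z,\tilde\Phi(x_i)\rangle^2\le\Gamma$ for every $k$-sparse $z$ with $\|z\|_2\le1$.
3. $\|v\|_2^2\le8\Gamma$ and $|A|\le128d\Gamma K/\kappa^2$.

## 4 Performance Guarantees

Fix the learner's random tape, with a separate portion for each simulation. The *record* of a phase consists of the branch taken and, for Step 4, the chosen $j$ together with its rounded matrices, $A$ and $u$. Simulations never read $S'$, so the records of the earlier phases determine $F$ and $J$.

A *state* is a sequence of fewer than $T$ records, together with an index $j$ and rounded matrices for the current phase. It determines $F,w,\theta,\Phi$ and $\Omega$. We cap the running time of each simulation, and omit below any function that a state leaves undefined.

Let $s_0=\lceil4Lk^2M^8\rceil$. Let $\mathcal Y$ be the set of averages of $s_0$ matrices, each of which is zero or has a single nonzero entry $\pm k$.

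**Definition 12 (Good set).** Let $\mathcal F$ contain the following functions, for every state:

- (a) $w$ and $\mathbf 1\{\mathrm{sign}(F)\ne f^*\}$;
- (b) $w\theta\,\mathbf 1_\Omega\,\mathbf 1\{|p|>\tau\}$, where $p=\langle c,\Phi\rangle$ is the positive multiple of $p^*$ with $\|c\|_2=1$;
- (c) the indicator that $|\mathrm{He}_\alpha|>M$ for some $\alpha$ supported in $J^*$ with $|\alpha|\le d$;
- (d) $\mathbf 1\{x\in\Omega,\ Q_Y>H-1\}$ for each $Y\in\mathcal Y$.

The clean set $S$ is *good* if $\frac12\mathbb Ef-\Delta\le\mathbb E_Sf\le2\mathbb Ef+\Delta$ for all $f\in\mathcal F$.

**Proposition 13.** For every random tape, $S$ is good with probability at least $1-\delta/2$.

In Sections 4.1 and 4.2 we assume that $S$ is good and that $\eta\le\Delta$.

### 4.1 Analysis of FilterAndSelect

The hypothesis $h$ uses the region $\Omega$ but omits the test $Q_X\le H$. The next lemma shows that this omission is harmless.

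**Lemma 14.** $\Pr_S(x\in\Omega,\ Q_X(x)>H)\le2\Delta$.

**Theorem 15.** In every phase that does not return, $h$ has edge at least $g\mu'$.

*Proof.* Suppose first that $\mu'>8\mu$. Then $\rho yh\ge\rho-2w$ pointwise. By (a) and $\mu'>\epsilon/8$, we have $\mathbb E_{S'}w\le2\mu+2\Delta\le\mu'/3$. The edge is therefore at least $\mu'/3$.

Now suppose $\mu'\le8\mu$. It suffices to analyze the index $j$ that Lemma 9 provides for $p^*$. Write $p=\langle c,\Phi\rangle$ as in (b).

*The target has a margin on $\Omega$.* By (3.1), $\sigma_j\ge1/\sqrt2$, so $\mathbb E[w\theta\mathbf 1\{|p|>\tau\}]\ge\beta\mu$. By (3.1) and Lemma 11, $\mathbb E[w\theta\bar Q_X]\le2\mu\operatorname{tr}X\le\beta\mu/8$. Markov's inequality, Lemma 10 and (3.2) show that the function in (b) has mean at least $3\beta\mu/4$. Its average over $S$ is thus at least $3\beta\mu/8-\Delta$.

*The vector $\chi$ correlates with $c$.* Call an index $i$ *exceptional* if its sample was overwritten, or $x_i$ satisfies the event in (c), or $x_i\in\Omega$ and $Q_X(x_i)>H$. The event in (c) has probability at most $\xi$ by (A.1). With Lemma 14, there are at most $5\Delta N$ exceptional indices. Their total $a$-weight is at most
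$$\nu:=5\Delta/\mu\le0.0032\,\kappa^2/\Gamma .$$
For all other indices, $y_i\langle c,\tilde\Phi(x_i)\rangle=|p(x_i)|$. We use $\rho\ge w$ on these, and Cauchy–Schwarz with Lemma 11 on the exceptional ones:
$$\langle\chi,c\rangle\ge\tau\Big(\frac{3\beta}8-\frac{6\Delta}\mu\Big)-\sqrt{\Gamma\nu}\ge\kappa .$$

*Selection preserves the correlation.* Each entry removed by $\mathrm H_k$ has magnitude at most $\sqrt{8\Gamma/k}\le\kappa/(4\sqrt{k_0})$. Since $\|c\|_1\le\sqrt{k_0}$, we get $\langle v,c\rangle\ge3\kappa/4$.

An entry in the support of $c$ that is dropped in Step 6 involves an attribute of $J^*\setminus(J\cup A)$. The squares of these entries of $v$ sum to at most $\kappa^2/16$. Hence $\|v'\|_2\ge\langle v',c\rangle\ge\kappa/2$. Rounding moves $v'/\|v'\|_2$ by at most $1/2$ and does not enlarge its support, so $\langle\chi,u\rangle=\langle v',u\rangle\ge\kappa/4$.

*The edge.* Since $|z-\mathrm{clip}_1(z)|\le z^2$, Lemma 11 gives
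$$\sum_i\omega_iy_i\,\mathrm{clip}_1\Big(\frac\kappa{8\Gamma}\langle u,\tilde\Phi(x_i)\rangle\Big)\ge\frac{\kappa^2}{32\Gamma}-\frac{\kappa^2}{64\Gamma}=\frac{\kappa^2}{64\Gamma}.$$
The edge divided by $\mu$ is the same sum with $a_i\mathbf 1_\Omega(x_i)$ in place of $\omega_i$. This replacement affects only exceptional indices and costs at most $\nu$. The edge is therefore at least $\mu\kappa^2/(128\Gamma)\ge g\mu'$. ∎

### 4.2 Analysis of termination

**Theorem 16.** Algorithm 1 returns within $T$ phases, and its output has error at most $\epsilon$.

*Proof.* Let $\phi(z)=\log(1+e^{-z})$ and $\Psi=\mathbb E_{S'}\phi(yF)$, so that $\rho=-\phi'(yF)$. For $|z|\le L$ we have $-\phi'\le\phi\le-4L\phi'$. Thus $\mu'\le\Psi\le4L\mu'$.

For $|b|\le1$ we have $\phi''(z+b)\le-e\,\phi'(z)$. Clipping raises the loss by at most $\xi$. By Taylor's theorem and Theorem 15, a phase that does not return lowers $\Psi$ by at least
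$$\Big(\frac13-\frac e{18}\Big)g^2\mu'-\xi\ \ge\ \frac{g^2\mu'}{12}\ \ge\ \frac{g^2}{48L}\Psi .$$
Initially $\Psi=\log2$, so $\mu'\le\epsilon/8$ holds by phase $T$.

A misclassified sample has $\rho\ge1/2$. The output therefore errs on at most an $\epsilon/4+\eta$ fraction of $S$. By (a), its true error is at most $2(\epsilon/4+2\Delta)\le\epsilon$. ∎

### 4.3 Main results

**Theorem 17 (PAC guarantees).** There is an absolute constant $C$ such that the following holds for all $d\ge1$, $1\le K\le n$, $\epsilon\in(0,1/12]$ and $\delta\in(0,1)$. If $\eta\le\epsilon/(d\log\frac1\epsilon)^{Cd}$, then Algorithm 1 PAC learns $\mathcal H_{d,K}$ with nasty noise from
$$N\le\frac{K^{2d}}\epsilon\cdot\log\frac n\delta\cdot\Big(d\log\frac K\epsilon\Big)^{Cd^2}$$
samples, in time $(nd/\epsilon)^{Cd}\,\mathrm{polylog}(2/\delta)$. The output depends on at most $K(d\log\frac1\epsilon)^{Cd}$ attributes and can be evaluated within the same time bound.

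*Proof.* The noise bound implies $\eta\le\Delta$. With probability $1-\delta$, the set $S$ is good and all simulations succeed, so Theorem 16 applies. The sample bound follows from $k\le K^dL^{O(d^2)}$ and $M\le(d\log\frac K\epsilon)^{O(d)}$. Lemma 11 bounds the number of attributes.

For the time bound, note that $k\le(n+1)^dL^{O(d)}$. By Lemma 11, the convex program may be restricted to $\operatorname{tr}X+\|X\|_1/k\le1$, where the ellipsoid method solves it in polynomial time. Every weak hypothesis is either an explicit formula or minus the sign of the previous $F$. So $F$ is evaluated by one pass over the phases. ∎

To state the lower bound, call a distribution $P$ on $\mathbb R^n\times\{\pm1\}$ a *corruption* of $f^*$ if it is within total variation distance $\eta/2$ of the clean distribution. By coupling, the nasty adversary can present $N$ independent draws from $P$, except with probability $e^{-\eta N/6}$. The oracle $\mathrm{VSTAT}(m)$ models $m$ samples [FGRVX17]. Given a $[0,1]$-valued query with mean $\pi$ under $P$, it returns $\pi$ up to error $\max\{1/m,\sqrt{\pi(1-\pi)/m}\}$.

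**Theorem 18 (Lower bounds).** Let $d\ge1$, $0<\eta\le\epsilon\le1/12$ and $R=200\frac\epsilon\eta\log\frac1\epsilon$. There are $c_d>0$ and $K_0=K_0(d,\epsilon,\eta)$ such that the following hold for $K\ge K_0$ and $n\ge K^4$, with
$$N_0=\frac{c_d\,K^{2d}}{\epsilon\,R^{8d^2}} .$$

1. Let $1\le t\le K/K_0$ be an integer. Suppose an algorithm learns $\mathcal H_{d,K}$ to error $\epsilon$ with probability $1/2$, given $\mathrm{VSTAT}(N_0/t^{2d})$ access to any corruption. Then it makes at least $n^{t/2-d}-1$ queries.
2. There are a random corruption $P$ of a random member of $\mathcal H_{d,K}$, and a distribution $P_0$ under which $y$ is independent of $x$, with the following property. For each $C>0$ there is $c=c(C,d)>0$ such that, on $N\le cN_0\log n$ samples, every polynomial statistic $\mathsf T$ of degree at most $C\log n$ satisfies
$$\big|\mathbb E_P\,\mathbb E_{P^{\otimes N}}\mathsf T-\mathbb E_{P_0^{\otimes N}}\mathsf T\big|\le O(n^{-1/8})\,\big(\mathrm{Var}_{P_0^{\otimes N}}\mathsf T\big)^{1/2}.$$

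The proof is in Appendix D.

## 5 Conclusion

For every fixed degree, sparse Gaussian PTFs can be learned efficiently with nasty noise from $\tilde O(K^{2d}\log n/\epsilon)$ samples. SQ and low-degree algorithms cannot do substantially better. We do not know whether the same sample size is achievable by a proper learner, or at noise rate $\Omega_d(\epsilon)$.

## Appendix A. Summary of Useful Facts

**Fact 19 (Hypercontractivity [Jan97]).** If $p$ has degree at most $d$ and $r\ge2$, then $(\mathbb E|p|^r)^{1/r}\le(r-1)^{d/2}\|p\|$. Hence $\Pr(|p|>e\,r^{d/2}\|p\|)\le e^{-r}$.

In particular, for $|\alpha|\le d$,
$$\Pr(|\mathrm{He}_\alpha|>M)\le e^{-(L+\log k)^3}.\tag{A.1}$$

**Fact 20 ([CW01]).** If $p\neq0$ has degree at most $d$, then $\Pr(|p|\le s\|p\|)\le Cd\,s^{1/d}$.

Taking $s=(\epsilon/(512Cd))^d$ shows that every $\psi:\mathbb R^n\to[0,1]$ with $\mathbb E\psi\ge\epsilon/256$ satisfies
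$$\mathbb E[\psi p^2]\ge\sqrt\xi\,\|p\|^2.\tag{A.2}$$

**Fact 21 ([CDP15, Theorem 1]).** Let $z_1,\dots,z_r$ be standard Gaussian vectors in $\mathbb R^n$ that are jointly Gaussian with covariance $W\otimes I_n$, where $W\preceq qI_r$. Then $\mathbb E\prod_if(z_i)\le(\mathbb Ef^q)^{r/q}$ for every $f\ge0$.

**Fact 22 ([AK08]).** Given finitely many vectors in $\mathbb R^D$, one can select in polynomial time at most $D$ of them, called a *spanner*, such that each given vector is a combination of the selected ones with coefficients in $[-2,2]$.

**Fact 23 ([NP12, Section 5.2]).** Let $p$ be a combination of Hermite polynomials of degree exactly $d\ge2$, with $\|p\|=1$. Let $W_j$ be the $n^j\times n^{d-j}$ flattening of the constant tensor $\nabla^dp$. Then the total variation distance between $p(x)$ and $\mathcal N(0,1)$ is at most $C_d\max_{1\le j<d}\|W_j^\top W_j\|_F$.

## Appendix B. Omitted Proofs from Section 3

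### B.1 Proof of Lemma 9

Let $0\le\psi\le w$ depend only on $x_J$, with $\mathbb E\psi\ge\mu/4$. We describe one pruning round for $\psi$ and then iterate it. Put
$$B=L^7,\quad r=4L,\quad b=\beta\mu\ge\xi,\quad m=\lceil r/b\rceil,\quad s=\lceil9mb\rceil .$$

**Step 1: outlier removal in a random subspace.** Draw $G\in\mathbb R^{n\times B}$ with independent standard Gaussian entries, and draw $u_1,\dots,u_m$ uniformly from $\{\pm B^{-1/2}\}^B$. Each $z_i=Gu_i$ is a standard Gaussian vector. Keep index $i$ with probability $\psi(z_i)$, using independent coins.

Represent index $i$ by the vector of monomials of degree at most $d$ in $u_i$, which has at most $D$ coordinates. Repeat $s$ times: compute a spanner of the remaining kept indices and delete it. The kept indices that remain at the end *survive*.

Let $\psi^\circ(x)$ be the probability that a uniformly random index $i$ survives, given $z_i=x$. Then $\psi^\circ\le\psi$ and
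$$\mathbb E[\psi-\psi^\circ]\le sD/m\le10Db=\mu/(8L).$$
The procedure reads only the rows of $G$ in $J$. The coordinates of $z_i$ outside $J$ are independent of everything it reads, because $\|u_i\|_2=1$. So $\psi^\circ$ depends only on $x_J$.

We claim that for every $p$ of degree at most $d$ and every $t>0$,
$$\mathbb E[\psi\mathbf 1\{|p|>t\}]\le b\quad\Longrightarrow\quad\mathbb E[\psi^\circ p^2]\le4D^2t^2\mu+\xi\|p\|^2.\tag{B.1}$$

Call $i$ *marked* if it is kept and $|p(z_i)|>t$. Fix $r$ distinct indices. By Hoeffding's inequality, their vectors $u_i$ have pairwise inner products at most $1/(rL)$ in magnitude, except with probability $r^2e^{-L^3/32}\le b^r$. In that case their Gram matrix is at most $(1+1/L)I$. Fact 21 then bounds the probability that all of them are marked by $b^{r/(1+1/L)}\le(eb)^r$, since $b\ge e^{-L}$. Markov's inequality for the number of marked $r$-sets gives
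$$\Pr(\text{at least }s\text{ indices are marked})\le\frac{2\binom mr(eb)^r}{\binom sr}\le2\Big(\frac{emb}{s-r}\Big)^r\le2e^{-r}.$$

Suppose fewer than $s$ indices are marked. Then one of the $s$ disjoint spanners has no marked index. Since $p(Gu)$ is linear in the monomials of $u$, every survivor has $|p(z_i)|\le2Dt$. This case contributes at most $4D^2t^2\mu$ to $\mathbb E[\psi^\circ p^2]$. By Cauchy–Schwarz and Fact 19, the other case contributes at most $3^d\sqrt{2e^{-r}}\,\|p\|^2\le\xi\|p\|^2$. This proves (B.1).

**Step 2: an explicit weight.** The function $\psi^\circ$ is defined by an experiment that evaluates $\psi$ many times, so nesting such definitions would be too slow. We replace it with an explicit function, using a spectral filter in the style of [DKKLMS16].

For a weight $f$, let $\Sigma(f)=(\mathbb E[f\,\mathrm{He}_\alpha\mathrm{He}_{\alpha'}])$, indexed by the multi-indices of degree at most $d$ supported in $J$. Repeating Step 1, estimate a matrix $\hat\Sigma$ with
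$$\Sigma(\psi^\circ)+\xi I\preceq\hat\Sigma\preceq\Sigma(\psi^\circ)+2\xi I .$$
Let $\lambda=9^{-d}\xi^2$ and start from $\vartheta=1$. Estimate $\Sigma(\psi\vartheta)$ to within $\xi/2$ in operator norm. If the estimate is at most $3.5\hat\Sigma$, stop; then $\Sigma(\psi\vartheta)\preceq4\hat\Sigma$. Otherwise a generalized eigenvector, scaled to unit $\hat\Sigma$-norm, gives a polynomial $q$ with
$$\mathbb E[\psi^\circ q^2]\le1,\qquad\|q\|^2\le1/\xi,\qquad\mathbb E[\psi\vartheta q^2]\ge3 .$$
Replace $\vartheta$ by $\vartheta e^{-\lambda q^2}$ and repeat.

By Fact 19, $\mathbb Eq^4\le1/\lambda$. An update therefore lowers $\mathbb E[\psi\vartheta]$ by at least $3\lambda-\lambda/2>2\lambda$, while it lowers $\mathbb E[\psi^\circ\vartheta]$ by at most $\lambda$. So there are at most $1/\lambda=(d/\epsilon)^{O(d)}$ updates. At least half of each loss comes from $(\psi-\psi^\circ)\vartheta$, which gives
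$$\mathbb E[\psi-\psi\vartheta]\le2\,\mathbb E[\psi-\psi^\circ]\le\mu/(4L).\tag{B.2}$$
Now expand any $p$ in the Hermite polynomials of the attributes outside $J$, and apply $\Sigma(\psi\vartheta)\preceq4\hat\Sigma$ to each coefficient. This yields
$$\mathbb E[\psi\vartheta p^2]\le4\,\mathbb E[\psi^\circ p^2]+8\xi\|p\|^2.\tag{B.3}$$

**Step 3: iteration.** Let $\theta_0=1$. Let $\theta_{j+1}=\theta_j\vartheta$, where $\vartheta$ is computed for $\psi=w\theta_j$. By (B.2), $\mathbb E[w\theta_j]\ge\mu/4$ for all $j\le L$.

Suppose the conclusion of the lemma fails for $p$ at index $j$. Apply (B.1) with $t=\sigma_j/(8D)$, then (B.3) and (A.2):
$$\mathbb E[w\theta_{j+1}p^2]\le\tfrac14\mathbb E[w\theta_jp^2]+12\xi\|p\|^2\le\tfrac12\mathbb E[w\theta_jp^2].$$
If it failed for every $j<L$, we would have $\mathbb E[w\theta_Lp^2]\le2^{-L}\|p\|^2<\sqrt\xi\,\|p\|^2$. This contradicts (A.2). ∎

### B.2 Proof of Lemma 10

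By (A.2), the $w\theta$-weighted Gram matrix of the Hermite basis is at least $\sqrt\xi I$. Estimate it to within $\sqrt\xi/4$, whiten, and scale by $\sqrt\mu$. This gives bases $q_r$ with the first property. Let $n_r\le k_0$ be their lengths.

Rotate each $q_r$ by a uniformly random orthogonal matrix, which preserves the first property. By Markov's inequality, the points with $\|q_r\|_2^2>n_rM$ have $w\theta$-mass at most $2\mu/M$. At any other point, concentration on the sphere shows that some rotated entry exceeds $M$ in magnitude with probability at most $2k_0e^{-M/2}$. The expected mass of the non-flat points is thus at most
$$(d+1)\big(2/M+2k_0e^{-M/2}\big)\mu\le\beta\mu/64 .$$
Estimate this mass to within $\beta\mu/32$, and redraw the rotations until the estimate is at most $3\beta\mu/32$. Each draw succeeds with probability at least $3/4$. ∎

### B.3 Proof of Lemma 11

We have $\sum_ia_i\le\mu'/\mu\le8$. Comparing $X$ with $X/2$ gives $\frac\Lambda2(\operatorname{tr}X+\|X\|_1/k)\le8\log2+\zeta\le6$. This is Part 1.

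Next compare $X$ with $X+\zeta zz^\top$. The penalty grows by at most $2\Lambda\zeta$. Put $t_i=\langle z,\tilde\Phi(x_i)\rangle^2$, which is at most $kM^4$ when $a_i>0$. Using $\log(1+t)\ge t-t^2/2$,
$$\zeta\sum_i\frac{a_it_i}{1+Q_X(x_i)}-4\zeta^2k^2M^8-2\Lambda\zeta\le\zeta .$$
The sum is therefore at most $2\Lambda+5\le3\Lambda$. Part 2 follows because $\omega_i\le(1+H)\,a_i/(1+Q_X(x_i))$.

Cauchy–Schwarz and Part 2 with $z=v/\|v\|_2$ give $\|v\|_2^2\le8\Gamma$. Each $\alpha$ involves at most $d$ attributes, so $|A|\,\kappa^2/(16K)\le8d\Gamma$. ∎

## Appendix C. General Statistical Results

### C.1 Proof of Proposition 13

The rounded matrices have at most $(d+1)k_0^2$ entries. Each lies in $[-1,1]$ by Lemma 11 and takes $O(\log(dkM))$ bits. The pair $(A,u)$ takes $O(k(d\log n+\log k))$ bits. A state is thus described by $O(dTk^2M\log n)$ bits. Also, $\log|\mathcal Y|=O(s_0d\log n)$. Hence $\log|\mathcal F|=O(dTk^2M^8\log n)$.

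Once the tape and $p^*$ are fixed, the family $\mathcal F$ does not depend on $S$, and its members take values in $[0,1]$. By the multiplicative Chernoff bound, each violates the required inequalities with probability at most $2e^{-\Omega(N\Delta)}$. A union bound completes the proof. ∎

### C.2 Proof of Lemma 14

**Population bound.** Fix $x_J$ in $\Omega$, so that $\bar Q_X\le3$. As a function of the other attributes, $\Phi^\top X\Phi$ is a sum of squares of polynomials of degree at most $d$. By Fact 19 and the triangle inequality, its $L$-th conditional moment is at most $(3(2L)^d)^L$. It therefore exceeds $H-3=9(2L)^d$ with probability at most $\xi$.

Since $\|X\|_1\le k$, Cauchy–Schwarz and (A.1) give
$$\mathbb E\big[\mathbf 1_\Omega\,|Q_X-\Phi^\top X\Phi|\big]\le kM^2\,3^d\sqrt{2e^{-(L+\log k)^3}}\le\xi .$$
Together, these bounds yield $\Pr(\Omega,\ Q_X>H-2)\le2\xi$.

**Transfer to the sample.** We use the sampling argument behind margin bounds [SFBL98]. Let $Y\in\mathcal Y$ be the average of $s_0$ independent random matrices. With probability $|X_{ab}|/k$, such a matrix has the single entry $k\,\mathrm{sign}(X_{ab})$ at position $(a,b)$. With the remaining probability it is zero.

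Then $\mathbb EY=X$. At a flat point, each summand contributes a value in $[-kM^4,kM^4]$, so Hoeffding's inequality gives $\Pr_Y(|Q_Y(x)-Q_X(x)|>1)\le\xi$. Applying (d) of Definition 12 to each $Y$,
$$\begin{aligned}\Pr_S(\Omega,\ Q_X>H)&\le\mathbb E_Y\Pr_S(\Omega,\ Q_Y>H-1)+\xi\\&\le2\,\mathbb E_Y\Pr(\Omega,\ Q_Y>H-1)+\Delta+\xi\\&\le2\Pr(\Omega,\ Q_X>H-2)+\Delta+3\xi\ \le\ 2\Delta .\qquad∎\end{aligned}$$

## Appendix D. Proof of Theorem 18

The symbols reserved in Section 2 are not used in this appendix. Constants $C_d$ depend only on $d$. Constants in $O(\cdot)$ may depend on $d,\epsilon,\eta$, and $K$ is large in terms of these. Let $Z\sim\mathcal N(0,1)$, with density $\varphi$.

### D.1 The hard instance

**The polynomial.** Let $b=\lfloor K/d\rfloor$. On $d$ disjoint groups of $b$ variables, define
$$p(x)=b^{-d/2}\sum_{i_1,\dots,i_d\in[b]}A_{i_1\dots i_d}\,x^{(1)}_{i_1}\cdots x^{(d)}_{i_d},\qquad A_{i_1\dots i_d}\in\{\pm1\}.$$
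Then $\|p\|=1$ and $\|\partial^\alpha p\|\le b^{-|\alpha|/2}$.

A random $m_1\times m_2$ sign matrix has operator norm at most $C(\sqrt{m_1}+\sqrt{m_2})$ with probability $1-e^{-\Omega(m_1+m_2)}$. So we can fix $A$ such that all its proper flattenings have norm at most $C_db^{(d-1)/2}$.

For $1\le j<d$, consider the matrix of Hermite coefficients of the tensor-valued polynomial $\nabla^jp$. Up to repeated rows, it is a direct sum of such flattenings scaled by $b^{-d/2}$. Its operator norm is therefore $O(K^{-1/2})$. The same holds for $W_j$ in Fact 23, and $\|W_j\|_F=O(1)$. Hence
$$d_{\rm TV}(p(x),Z)=O(K^{-1/2}).\tag{D.1}$$
For $d=1$, $p(x)$ is exactly Gaussian.

**The labels.** Choose $z_0>0$ with $\Pr(Z\ge z_0)=5\epsilon$, and let $f^*=\mathrm{sign}(p-z_0)$. The Mills ratio bound gives $\varphi(z_0)\le5\epsilon(z_0+1)\le\eta R/20$.

Let $\sigma$ be a smooth step that rises from $0$ to $1$ on $[z_0,z_0+1/R]$, with $|\sigma^{(j)}|\le C_dR^j$ for $j\le2d+1$. That interval has probability at most $\eta/20$. Put $s=\mathbb E[Z\sigma(Z)]$, so that $0<s/R\le\eta/20$. Fix a smooth symmetric probability density $\zeta$ supported in $[-1,1]$, and define
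$$g_+(z)=\frac1{V}\Big(\sigma(z)+\frac sR\,\frac{\zeta(z+R)}{\varphi(z)}+\frac\eta{20}\Big),\qquad g_-(z)=\frac1V\Big(1-\sigma(z)+\frac sR\,\frac{\zeta(z-R)}{\varphi(z)}+\frac\eta{20}\Big),$$
where $V=1+2s/R+\eta/10\le1+\eta/5$. Let $a_\pm=\mathbb Eg_\pm(Z)$. Direct calculation gives the following, for $g\in\{g_+,g_-\}$:

- $a_++a_-=1$, $\ 4\epsilon\le a_+\le1/2$, and $g\ge\eta/24$.
- $\mathbb Eg'(Z)=\mathbb E[Zg(Z)]=0$.
- $\mathbb E|g_+(Z)-\mathbf 1\{Z\ge z_0\}|+\mathbb E|g_-(Z)-\mathbf 1\{Z<z_0\}|\le\eta/2$.
- For $1\le j\le2d+1$,
$$\mathbb E|g^{(j)}(Z)|\le C_d\,\eta R^j,\qquad\sup|g^{(j)}|\le C_dR^je^{R^2}.\tag{D.2}$$

**Lemma 24.** Let $E_\pm$ be the projection of $g_\pm(p)-a_\pm$ onto the polynomials of degree below $2d$. Then $\|E_\pm\|=O(K^{-1/2})$.

*Proof.* The constant term is bounded by (D.1). For $1\le m<2d$, the degree-$m$ part has norm $\|\mathbb E\nabla^m[g(p)]\|_F/\sqrt{m!}$. By the chain rule, and up to the order of tensor factors, $\nabla^m[g(p)]$ is a sum of at most $C_d$ terms
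$$g^{(j)}(p)\,\nabla^{m_1}p\otimes\dots\otimes\nabla^{m_j}p,\qquad 1\le m_i\le d,\quad\textstyle\sum_im_i=m.$$
Since $m<2d$, either $j=1$ and $m=d$, or some $m_i$ is less than $d$.

In the first case, the mean is $\mathbb E[g'(p)]\,\nabla^dp$. Its norm is $O(K^{-1/2})$ by (D.1) and $\mathbb Eg'(Z)=0$.

In the second case, write the tensor as $u(x)\otimes v(x)$ with $u=\nabla^{m_i}p$. Let $\hat u,\hat v$ be the matrices of Hermite coefficients. Then $\|\hat u\|_{\rm op}=O(K^{-1/2})$, and $\|\hat v\|_F=O(1)$ by Fact 19. For any $U$ with $\|U\|_F=1$, the function $\langle U,u\otimes v\rangle$ is the bilinear form in the Hermite basis with matrix $\hat u^\top U\hat v$. This matrix has nuclear norm at most $\|\hat u\|_{\rm op}\|\hat v\|_F$. Cauchy–Schwarz, applied to each term of its singular value decomposition, gives $\mathbb E|\langle U,u\otimes v\rangle|=O(K^{-1/2})$. The claim follows because $g^{(j)}$ is bounded. ∎

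**The corruption.** Let $U_\pm=g_\pm(p)-E_\pm$. It has mean $a_\pm$ and no Hermite terms of degree $1,\dots,2d-1$. It is negative only where $|E_\pm|>\eta/24$. By Fact 19 and Lemma 24,
$$\mathbb E\min(U_\pm,0)^2\le(24/\eta)^{4d}\,\mathbb E|E_\pm|^{4d+2}=O(K^{-2d-1}).$$
Let $G_\pm$ be $\max(U_\pm,0)$, rescaled to have mean $a_\pm$. Then
$$\|G_\pm-U_\pm\|^2=O(K^{-2d-1}).\tag{D.3}$$

For a $K$-subset $I\subseteq[n]$, let $P_I$ be the law of $(x,y)$ with density $G_y(x_I)$ relative to the Gaussian times counting measure. Its total variation distance from the clean distribution of $f^*(x_I)$ is at most $\eta/4+O(K^{-1/2})$. So $P_I$ is a corruption.

Under $P_0$, let $x$ be Gaussian and let $y$ be independent of it, with $\Pr(y=\pm1)=a_\pm$.

### D.2 Pairwise correlations

Write $\ell_I=dP_I/dP_0-1$ and $\chi(I,I')=\mathbb E_{P_0}[\ell_I\ell_{I'}]$.

**Lemma 25.** If $|I\cap I'|=t$, then $|\chi(I,I')|\le C_d\,\epsilon R^{8d^2}(t/K)^{2d}+O\big((t/K)^{2d+1}\big)$.

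*Proof.* We have $\chi(I,I')=\sum_y\mathrm{Cov}(G_y(x_I),G_y(x_{I'}))/a_y$. Only the nonconstant Hermite terms supported in $I\cap I'$ contribute, so we may assume $t\ge1$. By Cauchy–Schwarz, (D.3) and $a_y\ge4\epsilon$, it suffices to prove the following for every set of $t$ attributes and each $g\in\{g_+,g_-\}$:
$$\sum_{|\alpha|\ge2d}\big(\mathbb E[g(p)\,\mathrm{He}_\alpha]\big)^2\le C_d\,\epsilon^2R^{8d^2}(t/K)^{2d}+O\big((t/K)^{2d+1}\big),\tag{D.4}$$
where $\alpha$ ranges over the multi-indices supported in that set.

For $|\alpha|\in\{2d,2d+1\}$, the derivative $\partial^\alpha[g(p)]$ is a sum of at most $C_d$ terms $g^{(j)}(p)\,W$ with $1\le j\le|\alpha|$. Each $W$ is a product of derivatives of $p$ of total order $|\alpha|$. Hölder's inequality and Fact 19 give $\|W\|\le C_dK^{-|\alpha|/2}$.

*Degrees above $2d$.* Each such multi-index dominates one of at most $t^{2d+1}$ multi-indices $\alpha$ of degree $2d+1$. The squared coefficients at the multi-indices dominating $\alpha$ sum to at most $\|\partial^\alpha[g(p)]\|^2=O(K^{-2d-1})$. This gives the second term of (D.4).

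*Degree $2d$.* The coefficient at $\alpha$ is $\mathbb E\,\partial^\alpha[g(p)]/\sqrt{\alpha!}$. Here $\deg W\le2d^2$. By Fact 19, $|W|\le e(2R)^{2d^2}\|W\|$ except with probability $e^{-4R^2}$. Using Cauchy–Schwarz on the exceptional event,
$$\mathbb E|g^{(j)}(p)W|\le\|W\|\Big(e(2R)^{2d^2}\,\mathbb E|g^{(j)}(p)|+e^{-2R^2}\sup|g^{(j)}|\Big)\le C_d\,\epsilon R^{4d^2}K^{-d}.$$
The last step uses (D.1), (D.2) and $e^{-R^2}\le\epsilon$. There are at most $t^{2d}$ such $\alpha$, which gives the first term of (D.4). ∎

Take $c_d=1/(8C_d)$, with $C_d$ from Lemma 25, and take $K_0$ large. Then for $|I\cap I'|\le t$,
$$|\chi(I,I')|\le\frac{t^{2d}}{4N_0}\ \text{ if }t\le K/K_0,\qquad|\chi(I,I')|\le\frac{t^{2d+1}}{N_0}\ \text{ for all }t.\tag{D.5}$$
Also $\Xi:=\chi(I,I)=O(1)$. Finally, for fixed $I$ and uniformly random $I'$,
$$\Pr(|I\cap I'|\ge t)\le(K^2/n)^t\le n^{-t/2}.\tag{D.6}$$

### D.3 Proof of Part 1

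By (D.6), a greedy choice gives a family of at least $n^{t/2}$ sets whose pairwise intersections have size less than $t$. Let $m=N_0/t^{2d}$, which is at least $1/\epsilon$ when $K_0$ is large.

Consider a query $f$ with mean $\pi_0$ under $P_0$ and mean $\pi_I$ under $P_I$. Put $v=\pi_0(1-\pi_0)\ge\mathrm{Var}_{P_0}f$. Say that $f$ *exposes* $I$ if $(\pi_I-\pi_0)^2>v/(2m)$.

Suppose $f$ exposes $r\ge1$ sets of the family, so that $v>0$. With suitable signs, Cauchy–Schwarz and (D.5) give
$$r\sqrt{\frac v{2m}}\le\mathbb E_{P_0}\Big[(f-\pi_0)\sum_{I\text{ exposed}}\pm\ell_I\Big]\le\sqrt{v\Big(r\,\Xi+\frac{r^2}{4m}\Big)} .$$
Hence $r\le4m\Xi$.

If $I$ is not exposed, then $\pi_0$ is a valid answer for $P_I$. Otherwise $\gamma=|\pi_I-\pi_0|$ would satisfy both $\gamma>1/m$ and $\gamma^2>(v-\gamma)/m$, and together these imply $2\gamma^2>v/m$.

Fix the algorithm's coins and answer each of its $q$ queries with $\pi_0$. Let $\hat f$ be the output, and treat $\mathbf 1\{\hat f(x)\ne y\}$ as one more query. For this query, $\pi_0\ge4\epsilon$. If $\hat f$ has error at most $\epsilon$ for the target on $I$, then $\pi_I\le2\epsilon$. In that case $(\pi_I-\pi_0)^2\ge\epsilon\pi_0>v/(2m)$, so $I$ is exposed.

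Thus, against an oracle that answers $\pi_0$ whenever this is valid, the algorithm succeeds only on exposed sets. There are at most $4m\Xi(q+1)$ of them. Success probability $1/2$ forces $8m\Xi(q+1)\ge n^{t/2}$. The claim follows since $8m\Xi\le K^{2d+1}\le n^d$. ∎

### D.4 Proof of Part 2

Let $P=P_I$ for a uniformly random $I$, and let $r=\lfloor C\log n\rfloor$. A statistic of degree at most $r$ is a sum of functions of at most $r$ samples each.

Expand the likelihood ratio $\mathbb E_I\prod_{i\le N}(1+\ell_I(x_i,y_i))$. Its terms are orthogonal across subsets of the samples, and those involving more than $r$ samples are orthogonal to $\mathsf T$. By Cauchy–Schwarz, the squared difference of means is at most $\mathrm{Var}(\mathsf T)$ times
$$\sum_{j=1}^r\binom Nj\,\mathbb E_{I,I'}\,\chi(I,I')^j .\tag{D.7}$$

Disjoint pairs contribute zero. For a pair with overlap $t\ge1$, (D.5) gives $z:=N|\chi(I,I')|\le c\,t^{2d+1}\log n$. Let $\lambda=\max\{1,8ct^{2d}\}$, and choose $c$ so that $8c\le\min_{t\ge1}t^{-2d}e^{t/(8C)}$. Then
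$$\sum_{j\le r}\frac{z^j}{j!}\le\lambda^re^{z/\lambda}\le n^{t/8}\cdot n^{t/8}.$$
By (D.6), the quantity (D.7) is at most $\sum_{t\ge1}n^{-t/4}=O(n^{-1/4})$. Taking square roots completes the proof. ∎
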